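# Coercive Variational-Hemivariational Inequalities in $\mathbb R^n$ with Upper Semicontinuous Operators: A Direct Proof from Brouwer's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Wang, and Zhang studied variational-hemivariational inequalities in $\mathbb R^n$ whose operator is upper semicontinuous with nonempty compact convex values and whose integrand satisfies a Lipschitz or growth condition. They proved existence under each of three coercivity conditions, and boundedness of the solution set under one of them. We obtain all these results by one short argument: smooth the data, apply Brouwer's theorem, and pass to the limit. No existence theorem for variational inequalities, set-valued fixed point theorem, or semicontinuity property of Clarke's gradient is used.

## 1. Introduction

The following data are fixed throughout.

- $K\subset\mathbb R^n$ is closed and convex.
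- $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and $K_\phi:=K\cap\operatorname{dom}\phi\neq\emptyset$.
- $F:K\rightrightarrows\mathbb R^n$ is a set-valued mapping.
- $\Omega\subset\mathbb R^N$ is bounded and open, $1<p<\infty$, and $T:\mathbb R^n\to L^p(\Omega;\mathbb R^k)$ is linear. We write $\hat u:=Tu$.
- $j:\Omega\times\mathbb R^k\to\mathbb R$ is measurable in the first variable and locally Lipschitz in the second. Its Clarke directional derivative in the second variable is $j^\circ$.

Our subject is the following problem.

**(P)** Find $u\in K_\phi$ and $u^*\in F(u)$ such that
$$\langle u^*,v-u\rangle+\phi(v)-\phi(u)+\int_\Omega j^\circ\big(x,\hat u(x);\hat v(x)-\hat u(x)\big)\,dx\ge0,\qquad\forall v\in K.\tag{1}$$

Several special cases have their own literature.

*Case 1.* For $\phi=0$ and $j=0$, (P) is the generalized variational inequality; see Fang and Peterson [2].

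*Case 2.* For single-valued $F$, it was treated by Panagiotopoulos, Fundo, and Rădulescu [3] when $\phi=0$, and by Motreanu and Rădulescu [4] with the convex term present.

*Case 3.* For $\phi=0$ and $F$ upper semicontinuous in the following sense, it was treated by Zhang and He [5].

**Definition 1.** $F$ is *upper semicontinuous* if, whenever $u\in K$ and $W\supset F(u)$ is open, $F(z)\subset W$ for all $z\in K$ close enough to $u$.

Tang and Huang [6] studied (P) under a quasimonotonicity assumption. Tang, Wang, and Zhang [1] worked instead with upper semicontinuous mappings having compact convex values. Their proof starts from an imported existence theorem for set-valued mixed variational inequalities in Banach spaces (Lemma 6 of [1]). They verify its hypotheses by Clarke's calculus and obtain existence under a first coercivity condition. They then deduce the bounded case, and from it the results under two further conditions.

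We give a direct proof of these theorems, with no added hypotheses. We replace $F$ by a weighted average of nearby values, and the nonconvex potential by its mollification. Brouwer's theorem solves the resulting problem on a ball. The limit is controlled by the definitions of upper semicontinuity and of Clarke's directional derivative, because both definitions are stable under averaging.

The individual devices are known. Combining a projection with Brouwer's theorem is the classical proof of the Hartman–Stampacchia theorem [7, Chapter I], and we use Moreau's proximal mapping [8] in place of the projection. The averaging of $F$ is the approximation familiar from proofs of Kakutani's theorem; see Cellina [9]. The work closest in method is that of Gourdel, Le Van, Pham, and Tran Viet [10, Theorem 2.2], who use this averaging in Case 1 with $K$ compact. Rauch [11] used mollification for discontinuous nonlinearities, and its relation to Clarke's gradient is studied in [12]. Our contribution is to show that these devices together prove the full results of [1] without the theory imported there.

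## 2. Preliminaries

Put $B_r:=\{u\in K:\|u\|\le r\}$ and $q:=p/(p-1)$. For a locally Lipschitz function $\psi$ on a Banach space $X$, Clarke's derivative and gradient [13] are
$$\psi^\circ(u;d)=\limsup_{y\to u,\ t\downarrow0}\frac{\psi(y+td)-\psi(y)}{t},\qquad \partial\psi(u)=\{\zeta\in X^*:\langle\zeta,\cdot\rangle\le\psi^\circ(u;\cdot)\}.\tag{2}$$
The function $\psi^\circ(u;\cdot)$ is positively homogeneous and bounded by a multiple of the norm. It is subadditive, as one sees by splitting the increment from $y$ to $y+td+te$ at $y+td$. The Hahn–Banach theorem therefore gives
$$\psi^\circ(u;d)=\max\{\langle\zeta,d\rangle:\zeta\in\partial\psi(u)\}.\tag{3}$$
We need (3) only to translate the two hypotheses that [1] phrases with gradients, namely (5) and (C1) below.

As in [1], the integrand is required to satisfy one of the conditions
$$|j(x,y)-j(x,y')|\le l(x)|y-y'|\quad\text{for all }x,y,y',\text{ with }l\in L^q(\Omega),\tag{4}$$
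$$|z|\le C(1+|y|^{p-1})\quad\text{for all }x,y\text{ and }z\in\partial j(x,y),\text{ with }C>0.\tag{5}$$
Subtracting $j(x,0)$ changes no generalized derivative, so we may assume $j(x,0)=0$. Set
$$J(\eta):=\int_\Omega j(x,\eta(x))\,dx,\qquad\eta\in L^p(\Omega;\mathbb R^k).$$

**Lemma 2** (Brouwer; see [7, Chapter I]). *A continuous mapping of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.*

The next two lemmas are standard (compare [8] and [13, Section 2.7]). We include their proofs.

**Lemma 3.** *If $B_r\cap K_\phi\ne\emptyset$, there is a continuous mapping $\Pi:\mathbb R^n\to B_r\cap K_\phi$ such that, for every $z$, the point $u=\Pi(z)$ satisfies*
$$\langle u-z,v-u\rangle+\phi(v)-\phi(u)\ge0,\qquad\forall v\in B_r.\tag{6}$$

*Proof.* Let $u=\Pi(z)$ minimize the lower semicontinuous function $\phi+\frac12\|\cdot-z\|^2$ on the compact set $B_r$. Then $\phi(u)<\infty$. To get (6), compare $u$ with $u+t(v-u)$, use the convexity of $\phi$, divide by $t$, and let $t\downarrow0$. If $u'=\Pi(z')$, test the inequality for $u$ at $u'$ and the one for $u'$ at $u$. Adding them gives $\|u-u'\|^2\le\langle z-z',u-u'\rangle$, so $\Pi$ is $1$-Lipschitz. ∎

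**Lemma 4.** *Under (4) or (5), $J$ and $f:=J\circ T$ are locally Lipschitz, and for all $u,d\in\mathbb R^n$,*
$$f^\circ(u;d)\le J^\circ(\hat u;\hat d),\qquad f^\circ(u;d)\le\int_\Omega j^\circ\big(x,\hat u(x);\hat d(x)\big)\,dx.\tag{7}$$

*Proof.* There are $l\in L^q(\Omega)$ and $C\ge0$ such that
$$|j(x,y)-j(x,y')|\le\big(l(x)+Cs^{p-1}\big)|y-y'|\qquad\text{whenever }|y|,|y'|\le s.\tag{8}$$
Under (4), take $C=0$. Under (5), formula (3) gives $j^\circ(x,y;e)\le C(1+|y|^{p-1})|e|$, and integration along a segment gives (8) with $l\equiv C$. By (8) and Hölder's inequality, $J$ is finite and Lipschitz on bounded sets. The first inequality in (7) holds because every difference quotient of $f$ is a difference quotient of $J$.

For the second, fix representatives of the images under $T$ of a basis. Then $y\mapsto\hat y(x)$ is linear for each $x$, and $|\hat y(x)|\le\tau(x)\|y\|$ for some $\tau\in L^p(\Omega)$. Choose $y_m\to u$ and $t_m\downarrow0$ with $f^\circ(u;d)=\lim_m\int_\Omega Q_m\,dx$, where
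$$Q_m(x):=\frac{j\big(x,\hat y_m(x)+t_m\hat d(x)\big)-j\big(x,\hat y_m(x)\big)}{t_m}.$$
By definition, $\limsup_mQ_m(x)\le j^\circ(x,\hat u(x);\hat d(x))$. The right side is measurable, since the upper limit in (2) may be taken over rational $y-u$ and $t$. By (8), it and all the $Q_m$ are bounded in absolute value by $(l+C(R\tau)^{p-1})|\hat d|\in L^1(\Omega)$, for a suitable constant $R$. Fatou's lemma finishes the proof. ∎

## 3. Coercivity Conditions and Existence Theorems

We first treat an arbitrary locally Lipschitz potential on $\mathbb R^n$.

**Theorem 5.** *Let $F$ be upper semicontinuous with nonempty compact convex values, and let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. For $u\in K_\phi$, put*
$$\Psi(u,u^*,v):=\langle u^*,v-u\rangle+\phi(v)-\phi(u)+f^\circ(u;v-u).$$
*Let $r>0$ be such that $B_r\cap K_\phi\neq\emptyset$ and the following condition holds.*

**(C0)** *For each $u\in K_\phi$ with $\|u\|=r$ and each $u^*\in F(u)$, there is $w\in K_\phi$ with $\|w\|<r$ and $\Psi(u,u^*,w)\le0$.*

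*Then there are $u\in B_r\cap K_\phi$ and $u^*\in F(u)$ such that $\Psi(u,u^*,v)\ge0$ for all $v\in K$.*

*Proof.* **Smoothing.** For $\varepsilon>0$, cover $B_r$ by finitely many open balls of radius $\varepsilon$ with centers $z_i\in B_r$, and pick $z_i^*\in F(z_i)$. Let $\rho_\varepsilon$ be a smooth probability density supported in the ball of radius $\varepsilon$ about $0$. Define
$$F_\varepsilon(u):=\frac{\sum_i(\varepsilon-\|u-z_i\|)_+\,z_i^*}{\sum_i(\varepsilon-\|u-z_i\|)_+}\quad(u\in B_r),\qquad f_\varepsilon:=f*\rho_\varepsilon .$$
By Brouwer's theorem, the mapping $u\mapsto\Pi\big(u-F_\varepsilon(u)-\nabla f_\varepsilon(u)\big)$ has a fixed point $u_\varepsilon\in B_r$. By (6),
$$\big\langle F_\varepsilon(u_\varepsilon)+\nabla f_\varepsilon(u_\varepsilon),\,v-u_\varepsilon\big\rangle+\phi(v)\ge\phi(u_\varepsilon),\qquad\forall v\in B_r.\tag{9}$$

**Passage to the limit.** Let $\varepsilon\to0$ along a sequence for which $u_\varepsilon\to u\in B_r$.

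For $\delta>0$, the open $\delta$-neighborhood of $F(u)$ is convex. By upper semicontinuity, for small $\varepsilon$ it contains every $z_i^*$ with $\|u_\varepsilon-z_i\|<\varepsilon$, and hence their average $F_\varepsilon(u_\varepsilon)$. Since $F(u)$ is compact, $F_\varepsilon(u_\varepsilon)\to u^*\in F(u)$ along a subsequence.

Similarly, let $d\in\mathbb R^n$ and $c>f^\circ(u;d)$. By (2), $f(y+td)-f(y)\le ct$ for all $y$ near $u$ and all small $t>0$. Averaging over $y$ gives $f_\varepsilon(u_\varepsilon+td)-f_\varepsilon(u_\varepsilon)\le ct$ for small $\varepsilon$ and $t$. Therefore
$$\limsup_{\varepsilon\to0}\,\langle\nabla f_\varepsilon(u_\varepsilon),d\rangle\le f^\circ(u;d),\qquad\forall d\in\mathbb R^n.\tag{10}$$
Applied to the coordinate vectors and their negatives, (10) shows that $\nabla f_\varepsilon(u_\varepsilon)$ is bounded. Along a further subsequence it converges to some $\xi$.

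Since $\phi$ is lower semicontinuous and finite somewhere on $B_r$, (9) gives $\phi(u)<\infty$. By (9) and (10), the convex function $h(v):=\langle u^*+\xi,v-u\rangle+\phi(v)-\phi(u)$ satisfies
$$h\ge0\ \text{ on }B_r,\qquad h\le\Psi(u,u^*,\cdot)\ \text{ on }K.$$

**Removal of the ball.** There is $w\in K$ with $\|w\|<r$ and $h(w)\le0$: take $w=u$ if $\|u\|<r$, and use (C0) otherwise. For $v\in K$ and small $t\in(0,1)$, the point $(1-t)w+tv$ lies in $B_r$. Hence
$$0\le h\big((1-t)w+tv\big)\le(1-t)h(w)+t\,h(v)\le t\,\Psi(u,u^*,v).\qquad∎$$

**Remark 6.** (i) For $\phi=f=0$, boundary conditions like (C0) are classical; see [2] and [14, Theorem 5]. The last step of the proof is the usual segment argument, as in [15, Theorem 3] and [1, Theorem 15].

(ii) Theorem 5 implies Brouwer's theorem, so a tool of that strength cannot be avoided. Indeed, let $K$ be compact and $S:K\to K$ continuous. Take $\phi=f=0$, $F(u)=\{u-S(u)\}$, and $r$ large. Testing the solution at $v=S(u)$ gives $u=S(u)$.

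We turn to the results of [1]. Besides (P), that paper considers the problem **(P′)** obtained by replacing the integral in (1) with $J^\circ(\hat u;\hat v-\hat u)$. Its existence theorems use the following conditions, whose labels we keep.

**(C1)** For some $\bar u\in K_\phi$, the following set is bounded:
$$L:=\Big\{u\in K_\phi:\inf_{g\in F(u)+T^*\partial J(\hat u)}\langle g,u-\bar u\rangle+\phi(u)-\phi(\bar u)<0\Big\}.$$

**(C3)** For some $n_0>0$, each $u\in K_\phi\setminus B_{n_0}$ admits $v\in K_\phi$ with $\|v\|<\|u\|$ and
$$\sup_{u^*\in F(u)}\langle u^*,v-u\rangle+\phi(v)-\phi(u)+J^\circ(\hat u;\hat v-\hat u)\le0.$$

**(C4)** For some $n_0>0$, each $u\in K_\phi\setminus B_{n_0}$ admits $v\in K_\phi$ with $\|v\|<\|u\|$ and
$$\sup_{u^*\in F(u)}\langle u^*,v-u\rangle+\phi(v)-\phi(u)+\int_\Omega j^\circ\big(x,\hat u(x);\hat v(x)-\hat u(x)\big)\,dx<0.$$

In formula (28) of [1], the set $L$ is printed with a free variable $v$ in place of $u$. The form above is the one used in the proof there.

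**Theorem 7** (Theorems 10, 11, 15, and 17 of [1]). *Let $F$ be upper semicontinuous with nonempty compact convex values, and let $j$ satisfy (4) or (5). If any one of (C1), (C3), and (C4) holds, then (P) and (P′) have a common solution. If (C4) holds, then every solution $u$ of (P) lies in $B_{n_0}$.*

*Proof.* Take $f=J\circ T$. By (7), a pair $(u,u^*)$ given by Theorem 5 solves both (P) and (P′). So for existence it suffices to verify (C0) for all large $r$.

Under (C3) or (C4), condition (C0) follows at once from (7) for every $r>n_0$.

Under (C1), let $r$ exceed the norms of $\bar u$ and of all points of $L$. Let $u\in K_\phi$ with $\|u\|=r$, and let $u^*\in F(u)$. By (3) and (7), some $\zeta\in\partial J(\hat u)$ satisfies $f^\circ(u;\bar u-u)\le\langle T^*\zeta,\bar u-u\rangle$. Since $u\notin L$,
$$\Psi(u,u^*,\bar u)\le\langle u^*+T^*\zeta,\bar u-u\rangle+\phi(\bar u)-\phi(u)\le0.$$
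Thus (C0) holds with $w=\bar u$.

Finally, if (C4) holds and $u\in K_\phi\setminus B_{n_0}$, then the point $v$ in (C4) violates (1) for every $u^*\in F(u)$. So $u$ does not solve (P). ∎

**Remark 8.** The proof compares with that of [1] as follows.

(i) It does not use the existence theorem for mixed variational inequalities, the compactness of images under upper semicontinuous mappings, the upper semicontinuity of $\partial J$, or the formula for the gradient of an integral functional (Lemmas 6, 5, 3(iii), and 4 of [1]). The scalar inequalities (7) take the place of that formula.

(ii) In [1], condition (C1) also requires $\bar u$ to minimize $\phi$ on $K_\phi$. Theorem 7 shows that this is unnecessary.

(iii) If $K$ is bounded, then (C1) holds trivially. This gives Corollary 12 of [1], with $\phi$ now allowed to take the value $+\infty$.

(iv) The proof of Theorem 15 in [1] applies the bounded case to $B_r\cap\operatorname{dom}\phi$, which need not be closed. That issue does not arise here, because Brouwer's theorem is applied on $B_r$.
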